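# A short proof of simultaneous approximation by spherical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Cao proved that a spherical neural network (SNN) of prescribed size can approximate any spherical polynomial (SP) of degree $n$, together with its Laplace–Beltrami derivatives, to any accuracy. We derive this theorem from the equation of the sphere and one finite difference identity. The network is explicit, and its size drops to the dimension of the polynomial space. We also prove the two error estimates that accompany the theorem, including the Jackson inequality on which the second one rests.

**Keywords:** Spherical neural networks; Simultaneous approximation; Laplace–Beltrami operator; Finite differences

## 1. Introduction

Measurements of gravity, of the atmosphere and of the sky are functions on a sphere, and the equations governing them involve derivatives. An approximation scheme on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ should therefore recover a function and its derivatives at the same time.

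The oldest such scheme uses spherical polynomials (SPs), for which Jackson-type estimates were obtained by Ditzian [8], Dai [4], and Dai and Ditzian [5]. Another uses linear combinations of zonal functions $\phi(\langle x_j,x\rangle)$ with $x_j\in\mathbf S^d$; see Mhaskar et al. [16]. Allowing arbitrary inner weights and thresholds gives the spherical neural network (SNN) with $M$ neurons [14],

$$N(x)=\sum_{j=1}^M a_j\phi(\langle w_j,x\rangle+b_j),\qquad w_j\in\mathbf R^{d+1},\quad a_j,b_j\in\mathbf R. \tag{1.1}$$

Let $D_n^d$ be the dimension of the space of spherical harmonics of degree $n$. The main theorem of Lin and Cao [13] says that $(n+1)D_n^d$ neurons suffice to approximate any SP of degree $n$, with its Laplace–Beltrami derivatives, as closely as desired. Their proof first writes the SP as a sum of $D_n^d$ ridge polynomials, by a theorem from [14]. It then estimates the Laplace–Beltrami derivatives of ridge functions in local coordinates, and removes one degree at a time, using a remainder estimate from [19] and a new small parameter at each of $n+1$ stages.

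Our purpose is to replace these steps by one observation. On the sphere, only monomials of degree at most one in the last variable are needed, and their exponents form a downward closed set. Following Mhaskar [15], a monomial $x^\alpha$ is approximated by a difference quotient whose inner weights are $h\beta$, $\beta\le\alpha$. Downward closure lets all these quotients share their neurons, so one neuron per monomial is enough.

Section 2 fixes notation and records this observation. Section 3 states the results and compares the argument with earlier ones. Section 4 contains the proofs.

## 2. Spherical polynomials

Throughout, $d,n,r$ are positive integers and $1\le p\le\infty$. The norm $\|\cdot\|_p$ refers to the surface measure $d\omega$ on $\mathbf S^d$, normalized to have mass one. We write $\Pi_n^d$ for the space of restrictions to $\mathbf S^d$ of polynomials of total degree at most $n$. We use the usual multi-index notation; in particular, $\beta\le\alpha$ means $\beta_i\le\alpha_i$ for every $i$. The numbers $D_m^d$ are given by

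$$D_0^d=1,\qquad D_m^d=\binom{m+d-1}{d-1}+\binom{m+d-2}{d-1}\quad(m\ge1). \tag{2.1}$$

They are nondecreasing in $m$. Summing (2.1) gives

$$D_n^{d+1}=\sum_{m=0}^nD_m^d\le(n+1)D_n^d. \tag{2.2}$$

For a function defined near $\mathbf S^d$, the Laplace–Beltrami operator is

$$\Delta=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2;$$

see [6, (2.6)]. Thus $\Delta^k$ is a differential operator of order $2k$ with polynomial coefficients, and

$$\sup_{\mathbf S^d}|\Delta^kF|\le C(d,k)\max_{|\gamma|\le2k}\,\sup_{\mathbf S^d}|\partial^\gamma F|. \tag{2.3}$$

Our neurons will be indexed by the set

$$\Lambda:=\{\alpha\in\mathbf N_0^{d+1}:\ |\alpha|\le n,\ \alpha_{d+1}\le1\}.$$

The corresponding monomials are the familiar standard monomials modulo the equation of the sphere [3].

**Lemma 1.** *The monomials $x^\alpha$, $\alpha\in\Lambda$, span $\Pi_n^d$. The set $\Lambda$ has $D_n^{d+1}$ elements, and $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$.*

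**Proof.** For the first claim, repeatedly replace $x_{d+1}^2$ by $1-x_1^2-\dots-x_d^2$, which never raises the degree. For the second, the two terms of (2.1) count the indices with $|\alpha|=m$ and with $\alpha_{d+1}=0$ or $1$, respectively. The third is clear from the definition. □

## 3. Simultaneous approximation by SNNs

Fix an integer $s\ge n$. Our assumption on the activation function is the following.

**(A)** $\phi\in C^n(\mathbf R)$, $\phi^{(n)}\not\equiv0$, and $\phi^{(s)}$ exists and is locally bounded.

For $s=n$ the last condition is automatic. In [13], $\phi$ has bounded derivatives up to order $n+1$ and is not a polynomial of degree at most $n$, which implies (A) with $s=n+1$. We shall only use $\phi$ near one point, so $\mathbf R$ may be replaced by an interval.

Let $W_p^{2k}(\mathbf S^d)$ consist of those $f$ for which $f,\Delta f,\dots,\Delta^kf$, taken as distributions, lie in $L^p(\mathbf S^d)$. For $\rho\in SO(d+1)$ put

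$$T_\rho f(x):=f(\rho x),\qquad |\rho|:=\max_{x\in\mathbf S^d}\arccos\langle x,\rho x\rangle.$$

The modulus of smoothness used in [8,13] is

$$\omega_p^r(f,t):=\sup_{|\rho|\le t}\|(I-T_\rho)^rf\|_p.$$

The main result is Theorem 1. Theorems 2 and 3 apply it to general target functions.

**Theorem 1.** *Assume (A), and let $M\ge D_n^{d+1}$. For every $P\in\Pi_n^d$ and $\varepsilon>0$ there is an SNN $N$ with $M$ neurons such that*

$$|\Delta^kP(x)-\Delta^kN(x)|<\varepsilon,\qquad x\in\mathbf S^d,\quad k=0,\dots,[s/2]. \tag{3.1}$$

**Theorem 2.** *Assume (A), and let $M\ge D_n^{d+1}$ and $0\le 2k\le s$. If $\Delta^kf\in L^p(\mathbf S^d)$, then*

$$\inf_N\|\Delta^kf-\Delta^kN\|_p\le\inf_{P\in\Pi_n^d}\|\Delta^kf-\Delta^kP\|_p, \tag{3.2}$$

*where $N$ ranges over the SNNs with $M$ neurons.*

**Theorem 3.** *Assume (A), and let $M\ge D_n^{d+1}$ and $0\le 2k\le s$. For every $f\in W_p^{2k}(\mathbf S^d)$ there is an SNN $N$ with $M$ neurons such that*

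$$\|\Delta^jf-\Delta^jN\|_p\le C\,\omega_p^r\Big(\Delta^jf,\frac1n\Big),\qquad j=0,\dots,k, \tag{3.3}$$

*where $C$ depends only on $d$ and $r$.*

By (2.2) we may take $M=(n+1)D_n^d$, so these statements contain Theorems 1–3 of [13]. The size $D_n^{d+1}=\dim\Pi_n^d$ is smaller by a factor that tends to $d$ as $n\to\infty$. On $\mathbf S^2$ it is $(n+1)^2$ instead of $(n+1)(2n+1)$. Moreover, (3.2) has constant $1$ instead of $2$, and polynomial targets are allowed.

We now compare the proof with earlier work. The closest argument is due to Mhaskar [15], who obtained monomials by differencing $\phi(\langle w,x\rangle+b)$ in $w$. On a cube, this device needs only as many neurons as the dimension of the polynomial space, as noted by Chui and Mhaskar [2]. Chong [1] obtained such a count for total degree by other means. Applied in $\mathbf R^{d+1}$, however, these results use on the order of $n^{d+1}$ neurons, whereas Theorem 1 allows only the order $n^d$. What we add is to apply Lemma 1 before differencing.

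A second standard route decomposes a polynomial into ridge functions and then takes univariate differences [17]; for univariate differences in Sobolev norms, see [7,11]. This would shorten the iteration in [13], but it would still need the ridge representation of [14] to reach the required size. A third route expands the activation function in spherical harmonics. Fornberg and Piret [9] used it for increasingly flat radial functions on $\mathbf S^2$, and Li et al. [12] recently combined it with quadrature to obtain Sobolev estimates for analytic activations. Our proof of Theorem 1 needs no ridge representation, harmonic expansion, quadrature rule or iteration. Unlike [12], and like [13], it lets the inner weights tend to zero, so the outer weights may be large.

For Theorem 3, the proof in [13] quotes the Jackson inequality on the sphere and the properties of a de la Vallée Poussin operator [4,8]. That inequality is due to Ditzian [8], with an easier proof in [5]. To avoid relying on it, we prove the form we need in Lemmas 2 and 3. Lemma 2 averages Jackson's classical kernel over the rotation group, in the spirit of Ragozin [18]. Lemma 3 uses a Neumann series, a device applied to Jackson inequalities on the circle by Foucart et al. [10]. Theorems 1 and 2 do not depend on these lemmas.

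## 4. Proofs

**Proof of Theorem 1.** Take an open interval on which $\phi^{(n)}$ has no zero. By Rolle's theorem, $\phi^{(m)}$ has at most $n-m$ zeros there for $0\le m\le n$. Hence we can fix $b$ with

$$\phi^{(m)}(b)\ne0,\qquad m=0,\dots,n.$$

For $\alpha\in\Lambda$ and $h>0$, put $m:=|\alpha|$, $c_\beta:=(-1)^{m-|\beta|}\binom\alpha\beta$, and

$$N_{\alpha,h}(x):=\frac1{h^m\phi^{(m)}(b)}\sum_{\beta\le\alpha}c_\beta\,\phi(h\langle\beta,x\rangle+b). \tag{4.1}$$

By the binomial theorem,

$$\sum_{\beta\le\alpha}c_\beta e^{t\langle\beta,x\rangle}=\prod_{i=1}^{d+1}(e^{tx_i}-1)^{\alpha_i}=t^mx^\alpha+O(t^{m+1}).$$

Comparing powers of $t$ shows that $\sum_\beta c_\beta\langle\beta,x\rangle^l/l!$ equals $0$ for $l<m$ and $x^\alpha$ for $l=m$. Inserting the Taylor expansion $\phi(b+t)=\sum_{l=0}^m\phi^{(l)}(b)t^l/l!+R(t)$ into (4.1) therefore gives

$$N_{\alpha,h}(x)-x^\alpha=\frac1{\phi^{(m)}(b)}\sum_{\beta\le\alpha}c_\beta\,h^{-m}R(h\langle\beta,x\rangle),\qquad x\in\mathbf R^{d+1}. \tag{4.2}$$

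A partial derivative of order $j\le s$ of a summand in (4.2) is a fixed multiple of

$$h^{j-m}R^{(j)}(h\langle\beta,x\rangle).$$

This tends to zero uniformly on $\mathbf S^d$ as $h\to0$. Indeed, if $j\le m$ then $R^{(j)}(t)=o(|t|^{m-j})$, and if $j>m$ then $R^{(j)}$ is bounded near $0$. By (2.3), $\Delta^kN_{\alpha,h}\to\Delta^kx^\alpha$ uniformly on $\mathbf S^d$ whenever $2k\le s$.

By Lemma 1, $P=\sum_{\alpha\in\Lambda}p_\alpha x^\alpha$ on $\mathbf S^d$. Hence

$$N:=\sum_{\alpha\in\Lambda}p_\alpha N_{\alpha,h}$$

satisfies (3.1) for small $h$. Since $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$, the function $N$ is a linear combination of the $D_n^{d+1}\le M$ neurons $\phi(h\langle\beta,x\rangle+b)$, $\beta\in\Lambda$. □

**Proof of Theorem 2.** Given $P\in\Pi_n^d$ and $\varepsilon>0$, the SNN of Theorem 1 satisfies

$$\|\Delta^kf-\Delta^kN\|_p\le\|\Delta^kf-\Delta^kP\|_p+\varepsilon.$$

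Take the infimum over $P$ and $\varepsilon$. □

For Theorem 3 it remains to find one SP that approximates $f$ and its derivatives. Let $G:=SO(d+1)$, with Haar probability measure $d\rho$. From now on, $c$, $C$ and the constants implied by $\sim$ are positive and depend only on $d$ and $r$. Averages of rotated functions are defined pointwise almost everywhere and estimated by Minkowski's inequality, which also covers $p=\infty$.

**Lemma 2.** *There is a probability measure $\mu$ on $G$ such that*

$$\int_G(1+n|\rho|)^r\,d\mu(\rho)\le C, \tag{4.3}$$

*and such that $Jf:=\int_GT_\rho f\,d\mu(\rho)$ belongs to $\Pi_n^d$ for every $f\in L^1(\mathbf S^d)$.*

**Proof.** Define $\theta=\theta(\rho)\in[0,\pi]$ by $\cos\theta=\operatorname{tr}\rho/(d+1)$. The Frobenius norm of $I-\rho$ is $2\sqrt{d+1}\sin(\theta/2)$, and its operator norm is $2\sin(|\rho|/2)$. Thus $\theta\sim\|I-\rho\|\sim|\rho|$. The group $G$ is a compact manifold of matrices of dimension $q:=d(d+1)/2$, and $d\rho$ is its normalized volume. Hence the set $\{\theta\le t\}$ has measure $\sim t^q$ for $0<t\le\pi$.

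Put $\ell:=q+r\ge2$, $\nu:=[n/\ell]+1$, and

$$K(\rho):=\left(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\right)^{2\ell},\qquad d\mu:=\frac{K\,d\rho}{\int_GK\,d\rho}.$$

We have $K\ge c$ for $\theta\le1/\nu$, and $K\le C(1+\nu\theta)^{-2\ell}$ everywhere. The first bound gives $\int_GK\,d\rho\ge c\nu^{-q}$. The second, used on the sets $\{j-1\le\nu\theta<j\}$, gives

$$\int_G(1+\nu\theta)^rK\,d\rho\le C\sum_{j\ge1}j^{r-2\ell}(j/\nu)^q\le C\nu^{-q}.$$

Since $n\le\ell\nu$, (4.3) follows.

For $x\in\mathbf S^d$, let $G_x$ be its stabilizer, with Haar probability measure $d\eta$. Define

$$\kappa(x,\rho x):=\int_{G_x}K(\rho\eta)\,d\eta,$$

so that $\kappa(x,y)$ is the mean of $K$ over the rotations taking $x$ to $y$. Replacing $\rho$ by $\rho\eta$ and averaging over $\eta$, we obtain

$$\int_Gf(\rho x)K(\rho)\,d\rho=\int_Gf(\rho x)\kappa(x,\rho x)\,d\rho=\int_{\mathbf S^d}f(y)\kappa(x,y)\,d\omega(y). \tag{4.4}$$

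As the $\ell$-th power of a Fejér kernel, $K$ is a polynomial in $\operatorname{tr}\rho$ of degree $\ell(\nu-1)\le n$. In particular it is invariant under conjugation by $O(d+1)$, so $\kappa(x,y)$ depends only on $\langle x,y\rangle$. Let $\rho_t$ be the rotation through the angle $t$ in a fixed plane containing $x$. Then $\kappa(x,\rho_tx)=\int_{G_x}K(\rho_t\eta)\,d\eta$ is a trigonometric polynomial in $t$ of degree at most $n$. It depends only on $\langle x,\rho_tx\rangle=\cos t$, so it is even. Consequently $\kappa(x,y)$ is a polynomial of degree at most $n$ in $\langle x,y\rangle$, and (4.4) shows that $Jf\in\Pi_n^d$. □

**Lemma 3.** *For every $f\in W_p^{2k}(\mathbf S^d)$ there is a $P\in\Pi_n^d$ such that*

$$\|\Delta^jf-\Delta^jP\|_p\le C\,\omega_p^r(\Delta^jf,1/n),\qquad j=0,\dots,k.$$

**Proof.** In its normal form, $\rho\in G$ rotates mutually orthogonal planes through angles in $[0,\pi]$, the largest being $|\rho|$. Dividing these angles by $m:=[n|\rho|]+1$ gives $\rho=\tau^m$ with $|\tau|\le1/n$. Since $I-T_\rho=(I+T_\tau+\dots+T_\tau^{m-1})(I-T_\tau)$, every $g\in L^p(\mathbf S^d)$ satisfies

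$$\|(I-T_\rho)^rg\|_p\le(1+n|\rho|)^r\,\omega_p^r(g,1/n). \tag{4.5}$$

Next, put $L:=2^{r+2}$, $a(z):=(1+z+\dots+z^{L-1})/L$, and

$$u(z):=(1-z)\big(1-(1-a(z))^r\big)=\frac{1-z^L}{L}\sum_{i=0}^{r-1}(1-a(z))^i.$$

The absolute values of the coefficients of $u$ sum to at most $(2/L)2^r=1/2$. Since $a(1)=1$, there is a polynomial $v$, depending only on $r$, with

$$1-u(z)-z=v(z)(1-z)^r. \tag{4.6}$$

The operator $B:=\int_Gu(T_\rho)\,d\mu(\rho)$ has norm at most $1/2$ on $L^p(\mathbf S^d)$ and maps $\Pi_n^d$ into itself. By Lemma 2, the operator

$$U:=(I-B)^{-1}J=\sum_{i\ge0}B^iJ$$

therefore maps $L^p(\mathbf S^d)$ into $\Pi_n^d$. Substitute $z=T_\rho$ in (4.6) and integrate with respect to $\mu$. Together with (4.5) and (4.3), this yields

$$\|g-Ug\|_p\le2\|(I-B-J)g\|_p\le C\int_G\|(I-T_\rho)^rg\|_p\,d\mu(\rho)\le C\,\omega_p^r(g,1/n). \tag{4.7}$$

Finally, $\Delta$ commutes with rotations, hence with $B$ and $J$. As convergence in $L^p$ implies convergence of distributions, $\Delta^jUf=U\Delta^jf$ for $j\le k$. Take $P:=Uf$ and apply (4.7) to $g=\Delta^jf$. □

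**Proof of Theorem 3.** Put $\varepsilon:=\min_{0\le j\le k}\omega_p^r(\Delta^jf,1/n)$. If $\varepsilon>0$, apply Theorem 1 with this $\varepsilon$ to the SP of Lemma 3. The triangle inequality gives (3.3).

If $\varepsilon=0$, then by (4.5) some $g=\Delta^jf$ satisfies $(I-T_\rho)^rg=0$ for every $\rho\in G$. The sequence $(T_\rho^mg)_{m\ge0}$ is then a polynomial in $m$ that is bounded in $L^p$, so it does not depend on $m$. Thus $g$ is invariant under all rotations, and hence constant. It follows that $\Delta^{j+1}f=0$. On the sphere, only constants are annihilated by a power of $\Delta$, so $f$ is constant. It is therefore represented exactly by a multiple of the single neuron $\phi(\langle0,x\rangle+b)$, where $\phi(b)\ne0$. □
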